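# Leaks Between Level-Set Components in Incompressible Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emerick, Igraszek and Bamieh define the distance between two densities as the least effort with which an incompressible flow carries one to the other, and they give this distance a formal Riemannian structure. We ask how far that structure extends when effort is measured by the enstrophy on the flat $n$-torus. We perturb a smooth density inside a regular band of disconnected level sets, keeping its distribution of values fixed. Every such perturbation that is small in $C^2$ is exactly reachable, while some that are arbitrarily small in $C^1$ are not. Along a smooth curve of perturbations which shifts volume of order $\varepsilon$ between components of the level sets, the distance has exact order $\varepsilon^{1/2-1/n}$ for $n\ge3$ and $(\log 1/\varepsilon)^{-1/2}$ for $n=2$. In two dimensions we obtain upper and lower bounds with the same optimal constant $4\sqrt\pi$. Consequently, the reachable set contains smooth curves of Hausdorff dimension $2n/(n-2)$, infinite for $n=2$. It also contains arbitrarily close smooth densities between which optimal transfers exist but admit no costate in $L^1_tW^{1,n}_x$.

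**Keywords:** Optimal transport, fluid mixing, reachability, enstrophy, Reeb graph, Stokes paradox

**MSC Classification:** 49Q22 (Primary), 76F25, 35Q49, 58D05, 93B03 (Secondary)

## 1 Introduction

Since the work of Arnold (1966), incompressible flows have been studied as paths in a group of volume-preserving maps. Benamou and Brenier (2000) and Otto (2001) developed a related geometry on the space of densities. Emerick, Igraszek and Bamieh (2026), extending Emerick and Bamieh (2025), combine these viewpoints to study fluid mixing. They define a metric $m$ on the densities reachable from a given one, describe formal tangent spaces, and derive geodesic equations involving a costate. They argue that the enstrophy is a natural measure of effort. They also pose the problem of deciding reachability, and observe that the distribution of values of the density, which they call its *signature*, is conserved.

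For smooth flows there are further invariants. If a level set has several components, the volume between neighboring levels is conserved on each component separately. On surfaces these volumes make up the measured Reeb graph, which classifies generic smooth functions up to area-preserving diffeomorphism (Izosimov, Khesin and Mousavi 2016). The formal tangent vectors preserve these volumes as well.

Flows of finite enstrophy are less rigid. They can disconnect a set (Alberti, Crippa and Mazzucato 2019), rotate square cells (Yao and Zlatoš 2017), and realize the folded baker's map (Elgindi and Zlatoš 2019). Yao and Zlatoš also steer general sets to a rectangle up to a small error. In the other direction, logarithmic estimates bound from below the effort needed to create fine scales (Crippa and De Lellis 2008; Brenier, Otto and Seis 2011; Seis 2013; Bruè and Nguyen 2021). To our knowledge, none of this work answers the local question: "can two nearby smooth densities with different component volumes be joined exactly, and at what cost?"

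We answer this question on the flat torus, for $C^2$-small perturbations supported in a band of regular levels. For these, the signature is the only obstruction to reachability. Moving a small volume between components is nevertheless expensive, and we determine the order of the cost in every dimension. It is the cost of dragging a small drop through a viscous fluid. In two dimensions this tends to zero only logarithmically with the size of the drop, as in the Stokes paradox. These results mark a limit of the Riemannian picture: the reachable set contains smooth curves whose velocities lie outside the formal tangent spaces and whose length is infinite.

Most of the work lies in the upper bound, since the target must be reached exactly. We borrow the rotating cell of Yao and Zlatoš (2017), the deformation method of Moser (1965), and the use of permutations of cubes from Shnirelman (1987). The idea of squeezing material before carrying it also appears, for compressible maps, in Jerrard and Maor (2019).

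We first state our results (Section 2) and prove the lower bounds (Section 3). We then construct (Section 4) flows that exchange two boxes and return every other particle to its place, and use them (Section 5) to prove the upper bounds. We give the $C^1$ counterexample and the geometric consequences (Section 6), and close with the questions left open (Section 7).

## 2 Problem Formulation and Main Results

Let $\Omega=\mathbb R^n/(2\pi\mathbb Z)^n$ with $n\ge2$. A velocity field $v\in L^1([0,1];H^1(\Omega))$ is *admissible* if it is divergence-free and has zero spatial mean. We write $\|v_t\|:=\|Dv_t\|_{L^2}$ and $\operatorname{len}(v):=\int_0^1\|v_t\|\,dt$.

By DiPerna and Lions (1989), an admissible field has a unique flow $\phi_t$ of measure-preserving, almost everywhere invertible maps. Moreover, $\rho\circ\phi_t^{-1}$ is the only bounded solution of $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ with bounded initial value $\rho$. The enstrophy metric of Emerick et al. (2026) is therefore
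$$
m(\rho,\rho')=\inf\{\operatorname{len}(v):\ v\text{ admissible},\ \rho'\circ\phi_1=\rho\}.
$$
The reachable set $\mathcal R$ consists of those $\rho'$ with $m(\rho,\rho')<\infty$. Identities between maps or sets are understood up to null sets.

**Assumptions 1.** The density $\rho$ is smooth, and $J=[a,b]$, $a<b$, is an interval of regular values. The *band* $\rho^{-1}(J)$ has connected components $U_1,\dots,U_N$ with $N\ge2$.

On the two-torus, every Morse density with distinct critical values has such a band, because its Reeb graph contains a cycle (Izosimov et al. 2016, Proposition 3.3). Constants $c,C$ may depend on $n$, $\rho$ and $J$.

**Definition 2 (Leak).** A *band perturbation* is a $C^1$ function $\rho'$ which equals $\rho$ outside the band and has the same signature as $\rho$. Its *leaks* are
$$
G_i(s):=|U_i\cap\{\rho'<s\}|-|U_i\cap\{\rho<s\}|,
$$
and we set $\Lambda:=\max_i\|G_i\|_\infty$. A *leaking curve* is a family $\rho^\varepsilon$ of band perturbations, smooth in $(\varepsilon,x)$, with $\rho^0=\rho$, whose *rates* $g_i:=\partial_\varepsilon G_i|_{\varepsilon=0}$ are not all zero.

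A band perturbation maps the band into $J$, so $G_i(a)=0$ and $\sum_iG_i=0$. Any smooth functions $g_i$ supported in $J$, with zero sum and not all zero, are the rates of a leaking curve (Section 5.1).

**Problem 3 (Local State-Transfer).** Given a small band perturbation $\rho'$, decide whether $\rho'\in\mathcal R$, and estimate $m(\rho,\rho')$.

The answer involves the modulus
$$
\omega(t):=\begin{cases}(\log 1/t)^{-1/2}, & n=2,\\ t^{1/2-1/n}, & n\ge3,\end{cases}\qquad\omega(0):=0 .
$$

**Theorem 4 (Reachability and Cost).** *Under Assumptions 1, there are $\delta_0,c,C>0$ such that every $C^2$ band perturbation with $\|\rho'-\rho\|_{C^2}\le\delta\le\delta_0$ is reachable and satisfies*
$$
c\,\omega(\Lambda)\le m(\rho,\rho')\le C\,\omega(\delta).
$$
*If $\Lambda=0$, then $m(\rho,\rho')\le C\delta$.*

Along a leaking curve both $\Lambda$ and $\|\rho^\varepsilon-\rho\|_{C^2}$ have order $\varepsilon$, so $m(\rho,\rho^\varepsilon)\asymp\omega(\varepsilon)$ as $\varepsilon\downarrow0$. Thus the modulus $\omega$ is optimal in both inequalities, even if $C^2$ is replaced by a higher $C^k$.

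To state the planar result, call a smooth embedded compact arc $\gamma$ a *crossing arc* if, for each $i$, it contains a subarc $\gamma_i$ through $U_i$ which $\rho$ maps diffeomorphically onto a neighborhood of $J$. Such arcs exist: choose one transversal for each component and join them. We write $|\gamma|$ for the length.

**Theorem 5 (Planar Constant).** *Under Assumptions 1, let $n=2$ and let $\rho^\varepsilon$ be a leaking curve.*

1. *For every crossing arc $\gamma$,*
$$\limsup_{\varepsilon\downarrow0}\ m(\rho,\rho^\varepsilon)\sqrt{\log 1/\varepsilon}\ \le\ 4\sqrt\pi\,|\gamma|.$$
2. *If $g_i$ is not monotone on a closed interval $I\subset J$, then*
$$\liminf_{\varepsilon\downarrow0}\ m(\rho,\rho^\varepsilon)\sqrt{\log 1/\varepsilon}\ \ge\ 4\sqrt\pi\,\operatorname{dist}\big(\rho^{-1}(I)\cap U_i,\ \rho^{-1}(I)\setminus U_i\big).$$

*Remark.* The constant $4\sqrt\pi$ is optimal in both parts. Let $N=2$, and let $\rho$ be radial and decreasing on each of two disjoint discs containing $U_1$ and $U_2$. Write $d(s)$ for the distance between the two circles forming $\{\rho=s\}$. A shortest segment between the centers contains crossing arcs of length arbitrarily close to $d(b)$. Since $g_1$ is nonzero and vanishes at $a$ and $b$, all limit points in Theorem 5 lie between $4\sqrt\pi\,d(a)$ and $4\sqrt\pi\,d(b)$. Suppose further that $g_1$ is monotone on no interval $[s,b]$, as for $g_1(s)=e^{-1/((s-a)(b-s))}\sin\frac1{b-s}$. Then
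$$
m(\rho,\rho^\varepsilon)\sim\frac{4\sqrt\pi\,d(b)}{\sqrt{\log 1/\varepsilon}} .
$$

The next result shows that $C^2$ cannot be lowered to $C^1$ in Theorem 4.

**Theorem 6 (Failure in $C^1$).** *Under Assumptions 1, there are band perturbations arbitrarily close to $\rho$ in $C^1$ which have $\Lambda=0$ and are not reachable.*

Finally, recall from Emerick et al. (2026, Sections 3.3, 4 and 6) that the formal tangent vectors at $\rho$ are the functions $-\nabla\cdot(\rho v)$ with $\nabla\cdot v=0$. Their formal necessary conditions include
$$
-\Delta v_t=\rho_t\nabla\lambda_t+\nabla p_t\quad\text{(modulo constant vectors)}\tag{1}
$$
for a costate $\lambda$ and a multiplier $p$.

**Corollary 7.** *Under Assumptions 1, let $\rho^\varepsilon$ be a leaking curve. For sufficiently small $\varepsilon_0>0$, the following hold.*

1. *We have $m(\rho^\varepsilon,\rho^{\varepsilon'})\asymp\omega(|\varepsilon-\varepsilon'|)$ on $[0,\varepsilon_0]$. This arc has Hausdorff dimension $2n/(n-2)$ in $(\mathcal R,m)$, infinite if $n=2$. Its velocity is never a formal tangent vector.*
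2. *For $0<\varepsilon\le\varepsilon_0$, the infimum defining $m(\rho,\rho^\varepsilon)$ is attained. No admissible field carrying $\rho$ to $\rho^\varepsilon$ satisfies (1) with $\lambda\in L^1([0,1];W^{1,n}(\Omega))$.*

## 3 Lower Bounds

A leak forces a small set of particles to travel a fixed distance. We use this first (Section 3.1) to find the order of the cost, and then (Section 3.2) to find the planar constant.

### 3.1 Migration Between Components

**Lemma 8 (Migration).** *Suppose that $\phi_1$ carries $\rho$ to a band perturbation $\rho'$. Let $s<s'$ in $J$, and put $\mu=G_i(s')-G_i(s)$. If $\mu>0$, then a set of particles of volume at least $\mu$, with values in $[s,s']$, starts in the other components of the band and ends in $U_i$. If $\mu<0$, a set of volume at least $|\mu|$ does the reverse.*

*Proof.* The map $\phi_1$ sends $\{s\le\rho<s'\}$ onto $\{s\le\rho'<s'\}$ and preserves volume. Both sets lie in the band, and the volumes of their intersections with $U_i$ differ by $\mu$. ∎

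In two dimensions we will use the periodic Stokes Green's tensor. It differs by a bounded function from the planar Stokeslet $\frac1{4\pi}(-\log|x|\,\mathrm{Id}+x\otimes x/|x|^2)$. Put $k(x,y):=\log^+(1/\operatorname{dist}(x,y))$. For a bounded vector field $f$ and a divergence-free $v\in H^1$ of zero mean, the Cauchy–Schwarz inequality gives
$$
\Big(\int f\cdot v\Big)^2\le\|v\|^2\Big(\frac1{4\pi}\iint k(x,y)\,f(x)\cdot f(y)\,dx\,dy+C\|f\|_{L^1}^2\Big).\tag{2}
$$
If $|E|=\mu\le1$, comparison with a disc of area $\mu$ gives
$$
\frac1\mu\int_Ek(x,y)\,dy\le\frac12\log\frac1\mu+C.\tag{3}
$$

*Proof of the lower bound in Theorem 4.* Assume $\Lambda>0$, and let $d_0$ be the least distance between two components of the band. Lemma 8 with $s=a$ gives a set $E$ of volume $\Lambda$ whose particles travel at least $d_0$. With $E_t:=\phi_t(E)$,
$$
d_0\le\int_0^1\frac1\Lambda\int_{E_t}|v_t|\,dx\,dt .
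$$
The average of $|v_t|$ over $E_t$ is at most $C\|v_t\|/\omega(\Lambda)$. For $n\ge3$ this follows from Hölder's inequality and the embedding $H^1\subset L^{2n/(n-2)}$. For $n=2$ it follows from (2) and (3) with $f=\Lambda^{-1}\mathbf 1_{E_t}v_t/|v_t|$. Hence $\operatorname{len}(v)\ge c\,\omega(\Lambda)$. ∎

### 3.2 The Planar Constant

A non-monotone leak forces migration in both directions. The point is that, to leading order, the two migrating sets cannot help each other.

*Proof of Theorem 5(2).* Put $A=\rho^{-1}(I)\cap U_i$, $A'=\rho^{-1}(I)\setminus U_i$ and $d=\operatorname{dist}(A,A')$. Let $v$ carry $\rho$ to $\rho^\varepsilon$. The rate $g_i$ has both a positive and a negative increment in $I$, so Lemma 8 gives two sets $E^\pm$ of volume $\mu=c\varepsilon$. The set $E^+$ starts in $A$ and ends within $o(1)$ of $A'$, while $E^-$ starts in $A'$ and ends within $o(1)$ of $A$. The errors are independent of $v$, since they come from the uniform convergence $\rho^\varepsilon\to\rho$.

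Fix $\eta>0$. Choose a smooth $\chi$ with $|\nabla\chi|\le1$ which is within $\eta$ of $\min(\operatorname{dist}(\cdot,A),d)$. Set
$$
f_t:=\mu^{-1}\big(\mathbf 1_{\phi_t(E^+)}-\mathbf 1_{\phi_t(E^-)}\big)\nabla\chi .
$$
Following $\chi$ along trajectories gives
$$
2d-4\eta-o(1)\le\int_0^1\!\!\int f_t\cdot v_t\,dx\,dt .
$$
Expand the double integral in (2) for $f=f_t$. By (3), each of the two diagonal terms is at most $\frac12\log(1/\mu)+C$. For the cross terms we use
$$
-2\nabla\chi(x)\cdot\nabla\chi(y)\le|\nabla\chi(x)-\nabla\chi(y)|^2\le C_\chi\operatorname{dist}(x,y)^2 .
$$
Since $k\ge0$ and $k\operatorname{dist}^2$ is bounded, they are bounded above by a constant depending on $\chi$. Therefore
$$
2d-4\eta-o(1)\le\operatorname{len}(v)\Big(\frac1{4\pi}\log\frac1\mu+C_\chi\Big)^{1/2}.
$$
Take the infimum over $v$, let $\varepsilon\to0$, and then let $\eta\to0$. ∎

## 4 Exact Rearrangements at Finite Enstrophy

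We record some rules for combining flows (Section 4.1), construct an exact exchange of two boxes (Section 4.2), and use it to compress thin tubes into cubes (Section 4.3).

### 4.1 Moves and Their Costs

**Definition 9 (Move).** A *move* in an open subset $U$ of $\mathbb R^n$ or $\Omega$ is the time-one map of a divergence-free field $v\in L^1_tH^1_x$ of zero mean, supported in a compact subset of $U$. Its *cost* is the infimum of $\operatorname{len}(v)$ over such fields.

The zero-mean condition is automatic in $\mathbb R^n$ and in a simply connected chart. We will use the following rules.

- **(M1)** Moves form a group. Cost is subadditive and unchanged by inversion. Dilation by $r$ multiplies it by $r^{n/2}$. Transfer through a fixed volume-preserving chart multiplies it by at most a constant, by the chain rule and Poincaré's inequality.
- **(M2)** Suppose that $K$ commuting maps are moves of cost at most $\alpha$ in balls, each of which meets at most $M$ of the others. Then their product costs at most $(M+1)\sqrt K\,\alpha$. Indeed, split the balls into $M+1$ families of disjoint balls, and run the fields in each family simultaneously at constant speed.
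- **(M3)** A cube of side $r$ can be translated along a path of length $\ell$ at cost $C\ell r^{n/2-1}$, by a field supported within $r/4$ of the moving cube.
- **(M4)** A linear map in a fixed compact subset of $SL_n$ agrees on $B(0,r)$ with a move in $B(0,Cr)$ of cost $Cr^{n/2}$. For small $r$ the same holds for $F(x)=\Phi(x_0+x)-\Phi(x_0)$. Here $\Phi$ is a fixed smooth chart preserving volume and orientation, and $x_0$ ranges over a compact subset of its domain.

For (M3) and (M4), write the generating field as the divergence of an antisymmetric potential, and cut off the potential at scale $r$. In (M4), the isotopy is a path in $SL_n$ from the identity to $DF(0)$, followed by $F(tx)/t$.

### 4.2 Cutting and Exchanging

All discontinuities in our construction come from the following lemma. Its stream function is that of Elgindi and Zlatoš (2019, Section 3.1), a variant of the one in Yao and Zlatoš (2017). We include the estimate we need.

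**Lemma 10 (Cutting).** *Let $H\subset\mathbb R^n$ be a half-space with inner unit normal $e$, and let $S$ be a bounded set. For every sufficiently large $M$, there is a move in $\mathbb R^n$ which fixes $S\cap H$ pointwise and translates $S\setminus H$ by $2Me$.*

*Proof.* On $(0,\pi)^2$ put
$$
\varphi=\frac{\sin x_1\sin x_2}{(\sin x_1+\sin x_2)^{3/4}},\qquad F(s)=|\{\varphi<s\}|,\qquad\psi=F(\varphi).
$$
The only critical point of $\varphi$ is a nondegenerate maximum at the center. By the Morse lemma, $F$ is smooth up to the maximum value. Each level curve is a monotone graph in each quarter of the square.

Let $d$ denote distance to the corners. Away from the center, we have $\varphi\le Cd^{5/4}$, $|\nabla\varphi|\asymp d^{1/4}$ and $|D^2\varphi|\le Cd^{-3/4}$. For small $s$, the coarea formula gives
$$
F'(s)=\int_{\varphi=s}\frac1{|\nabla\varphi|}\le C,\qquad
|F''(s)|\le C\int_{\varphi=s}\frac{|D^2\varphi|}{|\nabla\varphi|^3}\le C\int_{cs^{4/5}}^{C}t^{-3/2}\,dt\le Cs^{-2/5}.
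$$
Thus $F''(\varphi)\in L^2$, and so $\psi\in H^2$, with zero boundary values. The orbit of $\nabla^\perp\varphi$ at level $s$ has period $F'(s)$, so every orbit of $\nabla^\perp\psi$ has period one. By central symmetry, its time-$\frac12$ map is the half-turn of the square.

Odd reflections extend $\psi$ to a function in $H^2_{\rm loc}(\mathbb R^2)$. Rescale it to unit cells, multiply it by a cutoff on $\mathbb R^n$, and take the skew gradient in $(x_1,x_2)$. This gives a move which turns each of the cubes
$$
(-1,0)\times(-\tfrac12,\tfrac12)^{n-1},\qquad(0,1)\times(-\tfrac12,\tfrac12)^{n-1}
$$
through $\pi$ about its own center in the $(x_1,x_2)$-plane. Follow it by a rigid half-turn about the center of the second cube, using (M4). The result fixes the second cube and translates the first by $2e_1$. A dilation by $M$ and a rigid motion finish the proof. ∎

All boxes below are parallel to the coordinate axes. We identify two boxes by the affine bijection with positive diagonal linear part. The *exchange* of two boxes of equal volume and disjoint interiors is the map that interchanges them by this identification and fixes every other point.

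**Proposition 11 (Exchange).** *Let $A,A'\subset B(x,\ell)$ be boxes of equal volume and disjoint interiors, with all sides in $[r/\kappa,\kappa r]$, where $r\le\ell$. Their exchange is a move in $B(x,C\ell)$ of cost at most $C\ell r^{n/2-1}$, where $C=C(n,\kappa)$.*

*Proof.* (1) We first isolate a cube. Let $Q=[0,1]^n$ and $Q'=Q+2e_1$, and let $B$ be a ball containing the unit neighborhood of both. Apply Lemma 10 successively to the $2n$ half-spaces whose intersection is $Q$. Each time, let $S$ be the current image of $B$, and take $M$ to be an integer so large that the translated part lands outside $B$.

Every point of $B\setminus Q$ is translated at least once, and lattice cubes are never split. The composition $R$ therefore fixes $Q$, satisfies $R(B)\cap B=Q$, and translates $Q'$ to a cube $Q''$ outside $B$.

(2) We next use the standard commutator construction of a three-cycle. By (M3), some move $f$ in $B$ translates $Q$ onto $Q'$. The move $g:=RfR^{-1}$ is the identity outside $R(B)$, translates $Q$ onto $Q''$, and fixes $Q'$. Let $\sigma$ be the exchange of $Q$ and $Q'$. Since $f=\sigma$ on $R(B)$, we have $fgf^{-1}=\sigma g\sigma$. Hence
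$$
fgf^{-1}g^{-1}=\sigma\,(g\sigma g^{-1}).
$$
The left side is a move. The right side is the product of the exchanges of $Q,Q'$ and of $Q'',Q'$. It permutes the three cubes cyclically by translations and fixes everything else.

(3) Halve $A$ and $A'$ in the first coordinate, obtaining $A_1,A_2,A_1',A_2'$. Choose two spare cubes $Y,Z$ of volume $|A|/2$, whose distances from $x$ and from each other are large constant multiples of $\ell$. Let $X$ be any of the four halves. By (M4) we can make $X$ a cube, and by (M3) we can then bring $Y,Z$ into the positions of a dilated copy of the configuration in (2). Conjugating the three-cycle by this move shows that $(X\,Y\,Z)$ is a move in $B(x,C\ell)$ of cost $C\ell r^{n/2-1}$.

These four three-cycles generate the alternating group on the six boxes. That finite group contains $(A_1\,A_1')(A_2\,A_2')$, which is the required exchange. ∎

### 4.3 Compressing Thin Tubes

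**Lemma 12 (Compression).** *Let $\ell=2^kw$ with $k\ge0$ an integer, and put $r=(\ell w^{n-1})^{1/n}$. Consider the boxes*
$$T_j=[j\ell,(j+1)\ell]\times[0,w]^{n-1},\qquad0\le j<K.$$
*There is a move in the $C\ell$-neighborhood of their union, of cost at most $C\sqrt K\,\ell r^{n/2-1}$, which identifies each $T_j$ with the cube $j\ell e_1+2\ell e_2+[0,r]^n$.*

*Proof.* For $0\le q\le k$ put $\ell_q=2^qw$ and $r_q=2^{q/n}w$. We arrange that after stage $q$, the consecutive pieces of the tube of length $\ell_q$ have been identified with the cubes
$$Q_{q,j}=j\ell_qe_1+2\ell_qe_2+[0,r_q]^n.$$
Since $r_q\le\ell_q$, all these cubes have disjoint interiors and miss the original tube.

At stage $0$, exchange each piece with its translate by $2we_2$. At stage $q\ge1$, exchange $Q_{q-1,2j}$ and $Q_{q-1,2j+1}$ with the left and right halves of $Q_{q,j}$. By Proposition 11 and (M2), stage $q$ costs at most
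$$
C(K\ell/\ell_q)^{1/2}\,\ell_q\,r_q^{n/2-1}\le C(K\ell\,\ell_q)^{1/2}\,r^{n/2-1}.
$$
Summing over $q$ gives the result. ∎

## 5 Upper Bounds

We describe a band perturbation by the displacement of its level sets (Section 5.1). We then concentrate each leak into a narrow bump and transplant all the bumps to one component, where they cancel (Section 5.2). The transplant accounts for the leading cost, which we estimate for $n\ge3$ (Section 5.3) and for $n=2$ (Section 5.4).

### 5.1 Level-Set Profiles

Fix a transversal arc $\gamma_i$ through each $U_i$. When $n=2$, take these to be the subarcs of a given crossing arc $\gamma$. Constants may now depend on these choices.

Near $\gamma_i$ choose coordinates $(h,z)\in\mathbb R\times\mathbb R^{n-1}$ with $\rho=h$ and $\gamma_i=\{z=0\}$. Replacing $z_1$ by the integral of the Jacobian in $z_1$ makes this *tube chart* preserve volume and orientation. Fix a small dyadic number $\ell_0$ so that all the $C\ell_0$-neighborhoods used below lie in the tube charts.

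After narrowing the tube, extend $\partial_h$ to a field $W$ near $U_i$ with $W\cdot\nabla\rho=1$. Its flow identifies $U_i$ with $J\times\Gamma_i$, where $\Gamma_i$ is a closed connected level surface. Choose a volume element $dy$ on $\Gamma_i$ equal to $dz$ in the tube. Then Lebesgue measure is $\mathcal J(s,y)\,ds\,dy$, with $\mathcal J=1$ in the tube. Put
$$H(s,y)=a+\int_a^s\mathcal J(s',y)\,ds'.$$
In the coordinates $(h,y)=(H(s,y),y)$, which extend the tube chart, Lebesgue measure is $dh\,dy$.

A *profile* is a family $u=(u_i)$ of $C^1$ functions on $\mathbb R\times\Gamma_i$ which vanish for $s\notin J$ and satisfy $\partial_s(H+u_i)>0$ on $J\times\Gamma_i$. Let $\rho[u]$ be the density that equals $\rho$ outside the band and takes the value $s$ on the graph $h=H(s,y)+u_i(s,y)$. Its leaks are linear in $u$:
$$
G_i(s)=\int_{\Gamma_i}u_i(s,y)\,dy.\tag{4}
$$
It is a band perturbation exactly when $\sum_iG_i=0$. In particular, the profiles $u_i=\varepsilon g_i(s)/|\Gamma_i|$ give leaking curves with prescribed rates. Conversely, by the implicit function theorem, every $\rho'$ in Theorem 4 equals $\rho[u]$ with $\|u\|_{C^2}\le C\delta$.

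Profiles with equal leaks can be joined by Moser's method. Suppose that $u,u'$ are $C^2$ and that $\operatorname{div}_yP=u-u'$, where $P(s,\cdot)$ is a vector field on $\Gamma_i$, of class $C^2$ in $(s,y)$ and zero for $s\notin J$. Define
$$
\sigma_t=\rho[u+t(u'-u)],\qquad\Psi_t(h,y)=P(\sigma_t(h,y),y),\qquad v_t=(-\operatorname{div}_y\Psi_t,\ \partial_h\Psi_t).\tag{5}
$$
The flux form of $v_t$ is exact, with a primitive supported in the band, so $v_t$ is divergence-free and has zero mean. The chain rule gives
$$
v_t\cdot\nabla\sigma_t=-\partial_h\sigma_t\,(\operatorname{div}_yP)(\sigma_t,y)=\partial_h\sigma_t\,(u'-u)(\sigma_t,y)=-\partial_t\sigma_t .
$$
Thus $v$ carries $\rho[u]$ to $\rho[u']$. If the profiles are bounded in $C^2$, and $\partial_s(H+u)$ and $\partial_s(H+u')$ are bounded below by a positive constant, then $\|v_t\|_{C^1}\le C\|P\|_{C^2}$.

When the leaks agree, we may take $P=\nabla_y\Delta_y^{-1}(u-u')$ for a metric with volume element $dy$. This operator is bounded on $C^0$, $C^1$ and $C^2$. For small $\delta$ we conclude that
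$$
m(\rho[u],\rho[u'])\le C\delta\quad\text{if }u,u'\text{ have equal leaks and }C^2\text{ norms }O(\delta).\tag{6}
$$
Taking $u'=0$ proves the last assertion of Theorem 4. We also need a version of (6) for narrow profiles.

**Lemma 13 (Reshaping).** *Let $w\le\ell\le\ell_0$ be dyadic. Let $u,u'$ be $C^2$ profiles with equal leaks, compactly supported in $J\times(0,w)^{n-1}$ in each tube chart. Suppose that $\ell^{-1}u(\ell s,wz)$ and $\ell^{-1}u'(\ell s,wz)$ have $C^2$ norms at most $\eta\le1/100$. Then*
$$
m(\rho[u],\rho[u'])\le C\sqrt\ell\;r^{n/2-1},\qquad r:=(\ell w^{n-1})^{1/n}.
$$
*If $\ell=w$, the bound improves to $C\eta\,w^{(n-1)/2}$.*

*Proof.* We treat one tube at a time. Take a smooth partition of unity $\zeta_j(s)=\zeta(s/\ell-j)$, with $\zeta\ge0$ supported in $(-1,1)$ and $|\zeta'|\le2$. Consider the profiles
$$
u+\sum_jt_j\zeta_j(u'-u),\qquad0\le t_j\le1 .
$$
After the rescaling in the statement, they have $C^2$ norm at most $C\eta$, size at most $\eta$, and $s$-derivative at most $9\eta<1/2$ in absolute value. We raise the $t_j$ from $0$ to $1$, one residue class of $j$ modulo $4$ at a time. Only $O(1/\ell)$ indices matter.

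In the rescaled variables, successive integration in the $z$-coordinates solves $\operatorname{div}_zP=u-u'$, with $P$ compactly supported in the unit cube in $z$ and $\|P\|_{C^2}\le C\eta$. Formula (5) with $\zeta_jP$ then raises $t_j$ by a field of $C^1$ norm at most $C\eta$. In the original variables, its time-one map $f_j$ is supported in
$$
T_j=[(j-2)\ell,(j+2)\ell]\times[0,w]^{n-1}.
$$
Within a residue class these boxes have disjoint interiors, so the maps $f_j$ commute and act independently.

If $\ell=w$, dilation shows that $f_j$ costs at most $C\eta w^{n/2}$. In general, let $\Theta$ compress $T_j$ to a cube, by Lemma 12 with $K=1$. Then $\Theta f_j\Theta^{-1}$ is the affine copy of $f_j$ on that cube, extended by the identity, and costs at most $Cr^{n/2}$. Hence $f_j$ is a move in the $C\ell$-neighborhood of $T_j$ of cost $C\ell r^{n/2-1}$. In both cases, (M2) gives the stated bound. ∎

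### 5.2 Concentrating and Transplanting the Leak

Let $\rho'$ be as in Theorem 4. By (4), $\|G_i\|_{C^2}\le C\delta$. Fix disjoint closed cubes $Z_1,\dots,Z_N\subset(0,1)^{n-1}$ and smooth functions $\beta_i$ of integral one supported in their interiors. For dyadic $w$, put
$$
u_i^w(s,z):=G_i(s)\,w^{1-n}\beta_i(z/w).
$$
These have the same leaks as $\rho'$.

Choose a dyadic $r$ with $M_0\delta\le r^n<2^nM_0\delta$, and set $\ell(w):=\max(w,r^nw^{1-n})$. When $\ell(w)\le1$, the rescaled norms of $u^w$ and $u^{w/2}$ at the scales $(\ell(w),w)$ are at most
$$
C\delta\,w^{1-n}/\ell(w)\le C/M_0 .
$$
We fix $M_0$ so that this is at most $1/100$. In particular, $u^w$ and $u^{w/2}$ are then profiles.

Write $L=\log(1/\delta)$. Put $\bar\ell=\ell_0$ if $n\ge3$, and $\bar\ell=L^{-2}$ if $n=2$. Let $w_*$ be the smallest dyadic number with $\ell(w_*)\le\bar\ell$, and write $\ell:=\ell(w_*)$. For small $\delta$ we have $w_*\le r\ll\ell\asymp\bar\ell$.

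*Concentration.* By (6), $m(\rho',\rho[u^{\ell_0}])\le C\delta$. We now halve $w$ repeatedly until it reaches $w_*$. By Lemma 13, a step with $w\ge r$ costs at most $C\delta w^{-(n+1)/2}$, and these costs sum to at most $Cr^{(n-1)/2}$. A step with $w<r$ costs at most $C\sqrt{\ell(w)}\,r^{n/2-1}$, and $\ell(w)$ increases geometrically to $\ell$. Hence
$$
m(\rho',\rho[u^{w_*}])\le C\sqrt\ell\,r^{n/2-1}.
$$

*Transplantation.* Let $J_*=[a,a+K\ell]$, where $K=\lceil(b-a)/\ell\rceil$. Define a map $\tau$ as follows. For each $i\ge2$, it interchanges the copies of $J_*\times w_*Z_i$ in tube $i$ and tube $1$, keeping the coordinates $(h,z)$. It fixes all other points. Then $\tau$ carries $\rho[u^{w_*}]$ to $\rho[\tilde u]$, where
$$
\tilde u_1=\sum_{i=1}^Nu_i^{w_*},\qquad\tilde u_i=0\quad(i\ge2).
$$
Since $\sum_iG_i=0$, the profile $\tilde u$ has no leak. One more use of Lemma 13 gives $m(\rho[\tilde u],\rho)\le C\sqrt\ell\,r^{n/2-1}$.

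*Packing.* It remains to realize $\tau$ as a move. Apply Lemma 12 to $J_*\times[0,w_*]^{n-1}$ in each tube. This produces $NK$ coordinate cubes of side $r$, separated by at least $c\ell\gg r$. Straighten them into axis-parallel Euclidean cubes by (M4). The combined move $\Theta$ costs at most
$$C\sqrt K\,(\ell r^{n/2-1}+r^{n/2})\le C\sqrt\ell\,r^{n/2-1}.$$
The map $\tau':=\Theta\tau\Theta^{-1}$ is a product of $(N-1)K$ exchanges of disjoint boxes. These boxes lie inside the $NK$ cubes and have sides comparable to $r$. We have shown that, if $\tau'$ is a move, then
$$
m(\rho,\rho')\le\operatorname{cost}(\tau')+C\sqrt\ell\,r^{n/2-1}.\tag{7}
$$

### 5.3 Special Case: Three or More Dimensions

*Proof of the upper bound in Theorem 4 for $n\ge3$.* Here $K$ is bounded. Using (M3), translate the cubes one at a time, along paths of bounded length avoiding the other cubes, into a ball of radius $Cr$. Perform the exchanges there by Proposition 11, and then reverse the moves that translated the cubes. This realizes $\tau'$ exactly, at cost $Cr^{n/2-1}$. By (7), $m(\rho,\rho')\le C\delta^{1/2-1/n}$. ∎

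### 5.4 Special Case: Two Dimensions

Here $r\asymp\sqrt\delta$, $\ell\asymp L^{-2}$ and $K\asymp L^2$, so the error in (7) is $O(1/L)$. Moving the squares separately would be too costly. We collect them in two carriers instead.

*Proof of Theorem 5(1) and of the upper bound in Theorem 4 for $n=2$.* (1) We first park the squares beside $\gamma$. The $j$th square in tube $i$ lies at distance comparable to $\ell$ from $\gamma_i$, and within $C\ell$ of the point $(a+j\ell,0)\in\gamma_i$. Exchange it with a square centered on the normal to $\gamma$ at that point, at distance $\ell^2$ from $\gamma$. All the squares involved are disjoint. By Proposition 11 and (M2), this costs $C\sqrt K\,\ell=O(1/L)$.

(2) We next construct a carrier. Let $R_0=2NKr$, so that a disc of radius $R_0$ contains $NK$ disjoint square slots of side $r$. Let $R_1=\ell^2/4$. Then $\log(R_1/R_0)=L/2+O(\log L)$.

Let $\chi$ equal $1$ on $(-\infty,\log R_0]$ and $0$ on $[\log R_1,\infty)$, and be affine in between except for smoothing on two intervals of unit length. For a unit vector $e=(e^1,e^2)$, put
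$$
V_e(x):=\nabla^\perp\big(\chi(\log|x|)\,(x_1e^2-x_2e^1)\big),\qquad\nabla^\perp=(-\partial_2,\partial_1).
$$
This field equals $e$ on $B(0,R_0)$ and vanishes outside $B(0,R_1)$. Its enstrophy is the squared $L^2$ norm of the Laplacian of its stream function. In polar coordinates,
$$
\|V_e\|^2=\pi\int(\chi''+2\chi')^2=\pi\int\big((\chi'')^2+4(\chi')^2\big)=\frac{4\pi+o(1)}{\log(R_1/R_0)}=\frac{8\pi+o(1)}L .
$$
If $x(t)$ moves at unit speed along $\gamma$, the field $V_{\dot x(t)}(\cdot-x(t))$ translates the disc $B(x(t),R_0)$ rigidly. It does not touch the parked squares.

(3) Start one carrier at each end of $\gamma$. Run them simultaneously until each is at arclength $\ell^2$ from the midpoint. For small $\delta$ their supports remain disjoint, so this motion costs at most
$$
\frac{|\gamma|}2\Big(2\cdot\frac{8\pi+o(1)}L\Big)^{1/2}=\frac{2\sqrt\pi\,|\gamma|+o(1)}{\sqrt L}.
$$
Each parked square is at some time within $3\ell^2$ of a carrier. At that time, pause both carriers and exchange the square with an unused slot. By Proposition 11, this costs $C\ell^2$ and returns all other points to their places. The loading costs $CK\ell^2=O(L^{-2})$ in total.

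(4) All the squares have now been translated into a ball of radius $C\ell^2$. Perform the exchanges making up $\tau'$ there, at total cost $O(L^{-2})$. Then reverse the entire move of steps (1) and (3). The result is exactly $\tau'$, so (7) gives
$$
m(\rho,\rho')\le\frac{4\sqrt\pi\,|\gamma|+o(1)}{\sqrt{\log1/\delta}}\qquad(\delta\to0),
$$
uniformly in $\rho'$. This proves the upper bound in Theorem 4. Taking $\delta=C\varepsilon$ proves Theorem 5(1). ∎

## 6 Limits of the Signature Test and of the Riemannian Structure

We show that reachability can fail below the regularity assumed in Theorem 4 (Section 6.1). We then compare our bounds with the formal tangent spaces and geodesic equations (Section 6.2).

### 6.1 An Unreachable $C^1$ Perturbation

We use the following consequence of the estimates of Crippa and De Lellis (2008); see also Bruè and Nguyen (2021, Proposition 2.9). If $\phi$ is the time-one map of an admissible field $v$, then for $0<|\xi|<1/2$,
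$$
\int_\Omega\log\Big(1+\frac{\operatorname{dist}(\phi(x+\xi),\phi(x))}{|\xi|}\Big)dx\le C(1+\operatorname{len}(v)).\tag{8}
$$

*Proof of Theorem 6.* Choose a nonzero $\zeta\in C_c^\infty(a,b)$, and a nonzero smooth function $\beta$ on $\Gamma_1$ of integral zero, supported in the tube. Put $q_k=2^{4^k}$ and
$$
u_1(s,y)=\eta\,\zeta(s)\beta(y)\sum_{k\ge1}\frac{\sin(q_ks)}{2^kq_k},\qquad u_i=0\quad(i\ge2).
$$
For small $\eta>0$, the density $\rho':=\rho[u]$ is a band perturbation with $\Lambda=0$. It tends to $\rho$ in $C^1$ as $\eta\to0$.

Let $F_k(s)=\zeta(s)\cos(q_ks)$. Let $\chi$ be a smooth function on $\Omega$ equal to $\beta(y)$ on $U_1$ and to zero on the other $U_i$. Then
$$
\int_\Omega F_k(\rho')\,\chi=\iint F_k\,\beta\,(1+\partial_su_1)\,ds\,dy=\eta\,2^{-k-1}\|\zeta\|_{L^2}^2\|\beta\|_{L^2}^2+O(q_k^{-1}).\tag{9}
$$
Indeed, every term other than the displayed one oscillates in $s$ with frequency at least $q_k/2$, and the coefficients are summable.

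Suppose that $\rho'\circ\phi=\rho$ for an admissible flow. Then the left side of (9) equals $\int F_k(\rho)\,f$, where $f=\chi\circ\phi$. Constants may now depend on this flow. By (8), $\operatorname{dist}(\phi(x+\xi),\phi(x))\le|\xi|^{1/2}$ outside a set of measure $C/\log(1/|\xi|)$. Hence
$$\|f(\cdot+\xi)-f\|_{L^1}\le C/\log(1/|\xi|).$$
Let $f_k$ be a mollification of $f$ at scale $q_k^{-1/2}$. Then $\|f-f_k\|_{L^1}\le C4^{-k}$ and $\|f_k\|_{C^1}\le Cq_k^{1/2}$. Since $\rho$ is smooth and has no critical point in the band, one integration by parts gives $|\int F_k(\rho)f_k|\le Cq_k^{-1/2}$. The left side of (9) is therefore $O(4^{-k})$, which is a contradiction for large $k$. ∎

### 6.2 Tangent Spaces and Costates

*Proof of Corollary 7.* (1) For small $\varepsilon$, the density $\rho^\varepsilon$ satisfies Assumptions 1 with the same band. The constants in Theorem 4 depend on the base density only through the band, the chosen arcs, and finitely many derivatives of the coordinates in Section 5.1 and their inverses. With the arcs fixed, these coordinates can be chosen smoothly in $\varepsilon$, so the constants are uniform.

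The leak from $\rho^\varepsilon$ to $\rho^{\varepsilon'}$ and their $C^2$ distance both have order $|\varepsilon-\varepsilon'|$. This gives the two-sided estimate. An interval with a metric comparable to $|\varepsilon-\varepsilon'|^\alpha$ has Hausdorff dimension $1/\alpha$, which settles $n\ge3$. For $n=2$, we have $\omega(t)\ge c_\alpha t^\alpha$ for every $\alpha>0$, so the dimension is infinite.

Next, let $F\in C_c^\infty(a,b)$. If $\partial_\varepsilon\rho^\varepsilon=-v\cdot\nabla\rho^\varepsilon$ for a divergence-free $v$, then
$$
\frac d{d\varepsilon}\int_{U_i}F(\rho^\varepsilon)=-\int_{U_i}v\cdot\nabla F(\rho^\varepsilon)=0 .
$$
The left side equals $\int Fg_i'\,ds+O(\varepsilon)$, which is nonzero for suitable $i$ and $F$ and all small $\varepsilon$.

(2) Parameterize a minimizing sequence $v^k$ at constant speed, so that it is bounded in $L^2_tH^1_x$. The corresponding densities are uniformly bounded, and their time derivatives are bounded in $L^2_tH^{-1}_x$. Along a subsequence, the densities converge in $C_tH^{-1}_x$ and the fields converge weakly in $L^2_tH^1_x$. Their products converge in distributions, so the limit solves the continuity equation with the same endpoints. By lower semicontinuity, it is a minimizer.

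Now suppose that a field $v$ carrying $\rho$ to $\rho^\varepsilon$ satisfies (1) with $\lambda\in L^1_tW^{1,n}_x$. Since $\rho_t$ is bounded, the Calderón–Zygmund estimates give $v\in L^1_tW^{2,n}_x$. Functions in $W^{2,n}$ are log-Lipschitz, so by Osgood's theorem $\phi_1$ is a volume-preserving homeomorphism. By continuity, $\rho^\varepsilon\circ\phi_1=\rho$ everywhere, and $\phi_1$ permutes the components of the band.

Put $V_i(s)=|U_i\cap\{\rho<s\}|$. If $\phi_1(U_j)=U_i$, then $G_i=V_j-V_i$. Thus $\Lambda$ belongs to a finite set determined by $\rho$ and $J$. This is impossible for small $\varepsilon>0$, since $\Lambda\asymp\varepsilon$. ∎

*Remark.* For $n=2$, the same argument shows that no field in $L^1_tH^2_x$ carries $\rho$ to $\rho^\varepsilon$ for small $\varepsilon>0$. The enstrophy and palenstrophy norms therefore have different reachable sets in every smooth neighborhood of $\rho$.

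## 7 Discussion

Within a regular band of a smooth density on the torus, we have answered the local reachability problem for the enstrophy metric. Equality of signatures suffices for $C^2$-small perturbations and does not suffice for $C^1$-small ones. The reachable perturbations come at two different costs. Those that preserve the volumes on each component cost at most a constant times their $C^2$ size, as a Riemannian structure would predict. Those along a leaking curve cost $\omega(\varepsilon)$, which is far larger than $\varepsilon$. The formal tangent spaces of Emerick et al. (2026) omit these directions, and on the two-torus such directions occur at every Morse density with distinct critical values.

Our results leave several questions open. We have not treated perturbations near critical points or arbitrary distant pairs of densities. Corollary 7 concerns transfer with fixed endpoints, and it does not exclude costates rougher than $W^{1,n}$, such as the $L^2$ potentials in the weighted Helmholtz decomposition of Emerick et al. It also says nothing against regular costates for their mixing problem with a terminal penalty. Finally, we have identified the limit of $m(\rho,\rho^\varepsilon)/\omega(\varepsilon)$ only in two dimensions, and only when the two bounds of Theorem 5 meet. The proofs suggest that the general limit is the value of a vehicle routing problem for $n=2$, and of a branched transport problem for $n\ge3$.
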